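# The Particle Cost of Coded Multiuser Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of $K$ transmitters releases identical particles so that a receiver can recover the exact sum of their bits. Zhang and Akan bounded the number of particles needed for one such count. We study the least number *per count* when arbitrarily many counts are coded together. The bits are independent and equiprobable, there is no feedback, and each particle arrives with probability $p\in(0,1)$. The delay law satisfies two regularity conditions that hold for diffusion to an absorbing sphere. Each count is allotted duration $T$ and $M$ counting intervals, with $M=\infty$ when all arrival times are observed. Let $G\ge4$ be the smaller of $M$ and a normalized $T$. For large $K$, we prove that the cost per count is $\Theta(K^2/(G\ln G))$ if $G\le K/\ln^2K$, and $\Theta(K/\ln(2+G/K))$ if $G\ge K$. We also determine two leading constants. If $M\to\infty$, $T/M\to\infty$ and $M\ln^2M=o(K)$, the cost is asymptotic to $8(\ln2)^2\frac{1-p}{p}\frac{K^2}{M\ln M}$. If $G/K\to\infty$, it is asymptotic to $K/(p\log_2(G/K))$. Both constants rest on a converse that hides one transmitter's codeword in the counting noise of the others.

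## I. Introduction

A sensing network usually reports its state many times. When the reports are carried by particles, its lifetime depends on the number of particles spent per report. Molecular communication is the main example: diffusing molecules arrive after random delays, and many are lost [2], [3].

Zhang and Akan [1] introduced the problem of recovering the exact number of positive observations under a particle budget. They proved that one count needs $\Theta(K^2)$ particles at a fixed deadline, and at least order $K\ln K$ at any deadline. They also found the polynomial tradeoff with duration and with the number of counting intervals. Their bounds concern an isolated count, and they leave a logarithmic gap and the leading constants open. We ask which of these costs are imposed by the channel itself. That is, how many particles does a count cost when the transmitters may code across counts?

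Capacity results for particle channels mostly concern the delivery of messages [4], [5], while molecular computation has been studied through particular schemes [6]. Coding for sums goes back to Körner and Marton [7] and to Nazer and Gastpar [8], [9]. Jeon, Wang and Gastpar [10] treat arithmetic sums over Gaussian networks. The converses in [9], [10] are cut-set bounds, which reveal other transmitters' inputs to the receiver and generally do not match the achievable rates. Our exact constants come from a converse that keeps those inputs hidden.

We use the channel of [1], with independent equiprobable bits, no feedback, and arrival probability $p\in(0,1)$. We assume the comparison condition of [1] and a continuity condition on the delay law. Let $B^\star$ be the least cost per count with vanishing error. Put $G=\min\{M,T/\Delta_0\}$, where $\Delta_0$ is a channel constant. We prove the following.

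1. **Exact cost when counting intervals are the scarce resource.** If $M\to\infty$, $T/M\to\infty$ and $M\ln^2M=o(K)$, then
$$B^\star\sim 8(\ln2)^2\,\frac{1-p}{p}\,\frac{K^2}{M\ln M}.$$

2. **Exact cost when both resources are plentiful.** If $G/K\to\infty$, then $B^\star\sim K/(p\log_2(G/K))$, for interval counts and for all arrival times. Decoding every individual bit is then asymptotically optimal.

3. **Matching orders for both receivers.** For large $K$, we have $B^\star=\Theta(K^2/(G\ln G))$ if $4\le G\le K/\ln^2K$, and $B^\star=\Theta(K/\ln(2+G/K))$ if $G\ge K$. Between these ranges our bounds differ by a factor $O(\sqrt{K/G})$. Hence the quadratic law of [1] holds for every code, whereas coding removes the $K\ln K$ floor.

Several tools come from earlier work. Our main scheme combines type-based multiple access [11], [12] with linear hashing in the manner of [7]. The use of a posterior sample in Section III is adapted from a proof of the spread lemma [15]. Section IV builds on the release-order argument of [1] and the clone decomposition of [16].

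Section II gives the model. Sections III and IV prove lower bounds for interval counts and for all arrival times. Section V adds a nonarrival bound and two schemes, and derives the main results. Section VI discusses the diffusion example.

## II. Particle Releases, Cost per Count, and Receiver Observations

### A. Release rules and arrivals

Transmitter $i$ holds bits $W_i=(W_{i1},\dots,W_{in})$. All $Kn$ bits are independent and equiprobable, and the receiver wants the counts $U_t=\sum_iW_{it}$, $1\le t\le n$. Each transmitter releases finitely many particles in $[0,nT]$. It chooses their number and times from its own bits and private randomness. A code has *cost $B$ per count* if the expected total number released is at most $nB$.

Particles propagate independently of each other and of the releases. The delay has density $f$ with total mass $p\in(0,1)$, and is infinite with probability $1-p$. Write $F(t)=\int_0^tf$. Let $R_\tau$ be the law on $(0,\infty]$ of the arrival time of a particle released at $\tau$. We assume that there are constants $\tau_0,\beta>0$ and $0<\alpha\le1-p$ such that
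$$R_\sigma\ge\alpha R_\tau,\qquad \|R_\sigma-R_\tau\|_1\le\beta\,\frac{\tau-\sigma}{\tau_0},\qquad 0\le\tau-\sigma\le\tau_0. \tag{1}$$
The first inequality is the comparison condition of [1], written without a deadline. It is verified there for the absorbing sphere and for exponential delays. The second holds whenever $f$, extended by zero, has bounded variation. Both examples have bounded unimodal densities, so both satisfy (1).

### B. Receiver observations and minimum cost

For finite $M$, the receiver sees the numbers of arrivals in $nM$ predetermined intervals that partition $(0,nT]$. These intervals are part of the code. For $M=\infty$, it sees all arrival times up to $nT$. Particles carry no labels.

Let $P_{\rm e}$ be the probability that some count is wrong, and let
$$\bar P_{\rm e}=\frac1n\sum_t\Pr\{\widehat U_t\ne U_t\}\le P_{\rm e}.$$
Define $B^\star=B^\star(K,T,M)$ as the infimum of the costs per count at which $P_{\rm e}\to0$ is possible as $n\to\infty$.

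Our lower bounds hold for every $n$ and require only $\bar P_{\rm e}\le\epsilon\le1/4$. Our schemes release a deterministic number of particles and achieve $P_{\rm e}\to0$. The results therefore hold under either error criterion, and under either an expected or a maximum budget.

Fix $\Delta_0$ with $F(\Delta_0)\ge3p/4$, and put
$$G=\min\Big\{M,\frac{T}{\Delta_0}\Big\},\qquad \Gamma=1+\frac{T}{\tau_0},\qquad \gamma=\frac p{1-p},\qquad \iota(\epsilon)=\ln2-h_{\rm b}(2\epsilon),$$
where $h_{\rm b}$ is the binary entropy. Information is in nats, $D$ is relative entropy, and $[x]_+=\max\{x,0\}$. Positive constants $c,C$ depend only on the fixed channel parameters and may change from line to line.

We use two standard bounds. For any conditional reference law $Q$,
$$I(X;Y\mid S)\le\mathbb E\,D(P_{Y|X,S}\,\|\,Q_{Y|S}). \tag{2}$$
Also, $J$ nonnegative integer variables with total mean at most $m$ have joint entropy at most
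$$J\ln(1+m/J)+m\ln(1+J/m). \tag{3}$$
The first term of (3) is at most $m$, and the second is at most $J$.

## III. Particle-Cost Limits with Interval Counts

### A. Removing one transmitter

An observer who can decode the sums both with and without transmitter $i$ learns $W_i$. The two observations may be coupled in any way.

**Lemma 1 (Removal bound).** Let $\bar P_{\rm e}\le\epsilon\le1/4$. Suppose that $S,Z_1,\dots,Z_K$ are jointly distributed with $W=(W_1,\dots,W_K)$ and satisfy two conditions.

1. A random map applied to $S$ produces an observation whose joint law with $W$ is the true one.
2. The pair $(W_{-i},Z_i)$ has the joint law of the other transmitters' bits and the observation when transmitter $i$ releases nothing.

Then
$$nK\iota(\epsilon)\le I(W;S)+\sum_iI(W_i;Z_i\mid S). \tag{4}$$

*Proof.* From $S$, generate an observation and decode it to obtain $\widehat U$. Next draw fresh bits $W_i'$, simulate the arrivals that transmitter $i$ would produce for them, and add these to $Z_i$. By the second condition, the result has the true joint law with $(W_{-i},W_i')$. Decode it to obtain $\widehat U'$.

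The estimate $\widehat U_t-\widehat U'_t+W'_{it}$ equals $W_{it}$ unless one of the two decodings errs at position $t$. Its average error is thus at most $2\epsilon$. Fano's inequality for each bit and concavity of $h_{\rm b}$ give $I(W_i;S,Z_i)\ge n\iota(\epsilon)$. Sum over $i$ and apply the chain rule. Independence of the $W_i$ gives $\sum_iI(W_i;S)\le I(W;S)$. ∎

The lemma allows $Z_i$ to depend on $W_i$. We will use this freedom to make the other transmitters' noise imitate the missing pulses.

### B. Comparing counts in one interval

Fix $\ell\ge1$, $0<\eta\le(1-p)/2$ and $x_0>0$. Write $\mathsf B_v=\operatorname{Bin}(v,p)$. Define laws on the integers by
$$\mathsf L_s(y)\propto e^{-|y-ps|/\sqrt{s+1}},\qquad \mathsf Q_s=(1-e^{-\ell})\mathsf B_s+e^{-\ell}\mathsf L_s .$$
For integers $v,x\ge0$, put
$$s=v+x,\qquad r=x/\sqrt s,\qquad m=v+(x+1)/2.$$
Here $x$ is one transmitter's contribution and $v$ is that of the others. Ratios with numerator $x=0$ are read as zero.

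Call $(v,x)$ *shifted* if $x_0\le x\le\eta s$ and $\gamma r^2<8\ell$. For a shifted pair let $\mathsf P_{v,x}=\operatorname{Bin}(v,pm/v)$, whose mean is about halfway between those of $\mathsf B_v$ and $\mathsf B_s$. Otherwise let $\mathsf P_{v,x}=\mathsf B_v$. Define
$$\psi(v,x)=D(\mathsf P_{v,x}\|\mathsf B_v)+\mathbb E_{y\sim\mathsf P_{v,x}}\Big[\ln\frac{\mathsf B_v(y)}{\mathsf Q_s(y)}\Big]_+ .$$

**Lemma 2 (One interval).** With $C$ depending only on $p$, we have $D(\mathsf B_v\|\mathsf L_s)\le C(1+r)$ and
$$\psi(v,x)\le2e^{-\ell}+(1+C\eta)\,r\sqrt{\frac{\gamma\ell}8}+C\Big(r+\frac{x_0x}{s}+\frac x{x_0}\Big)+\frac{\ell x}{\eta s}. \tag{5}$$

*Proof.* The normalizing sum of $\mathsf L_s$ is at most $3\sqrt{s+1}$, and $\max_y\mathsf B_v(y)\le C/\sqrt{v+1}$. Hence
$$\ln\frac{\mathsf B_v(y)}{\mathsf L_s(y)}\le C+\frac12\ln\frac{s+1}{v+1}+\frac{|y-ps|}{\sqrt{s+1}}. \tag{6}$$
The ratio $(s+1)/(v+1)$ is at most $2$ unless $x>s/2$, and in that case $\ln(s+1)\le\sqrt s\le2r$. So the right side of (6) is nonnegative and has mean at most $C(1+r)$ under $\mathsf B_v$. This proves the first claim.

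For $x\ge1$ and $0\le y\le v$, the inequalities $\ln z\le z-1$ and $\sum_{t=1}^x(v+t)^{-1}\ge x/m$ give
$$\ln\frac{\mathsf B_v(y)}{\mathsf B_s(y)}=\sum_{t=1}^x\ln\frac{1-y/(v+t)}{1-p}\le\frac{x(pm-y)}{(1-p)m}. \tag{7}$$
Here $s/2\le m\le s$. Also $\ln(\mathsf B_s/\mathsf Q_s)\le2e^{-\ell}$, which settles the case $x=0$. Three cases remain.

*Case $0<x<x_0$.* Under $\mathsf B_v$ we have $\mathbb E|pm-y|\le x+\sqrt s$. By (7), $\psi\le2e^{-\ell}+C(x^2/s+r)$, and $x^2\le x_0x$.

*Shifted case.* Now $\mathbb E|pm-y|\le\sqrt s$, so the second term of $\psi$ is at most $2e^{-\ell}+Cr$. The parameter $p'=pm/v$ lies in $[p,p/(1-\eta)]$. Taylor's formula for the binary divergence gives
$$D(\mathsf P_{v,x}\|\mathsf B_v)\le\frac{v(p'-p)^2}{2p(1-p')}\le(1+C\eta)\frac{\gamma(x+1)^2}{8s}.$$
Finally, $(x+1)^2/s\le r^2+3r$, and $\gamma r^2<8\ell$ implies $\gamma r^2/8\le r\sqrt{\gamma\ell/8}$.

*Case $x\ge x_0$, not shifted.* By (6), $\psi\le\ell+C(1+r)$, and $1\le x/x_0$. If $\gamma r^2\ge8\ell$, then $\ell\le r\sqrt{\gamma\ell/8}$. Otherwise $x>\eta s$, so $\ell\le\ell x/(\eta s)$. ∎

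### C. Hiding a codeword in the counting noise

**Theorem 1 (Interval-count bound).** Let $M<\infty$, $\ell\ge1$ and $0<\eta\le(1-p)/2$. Every code with cost $B>0$ per count and $\bar P_{\rm e}\le\epsilon\le1/4$ satisfies
$$K\iota(\epsilon)\le\Big[(1+C\eta)\sqrt{\frac{\gamma\ell}{8}}+C\Big]\sqrt{MB}+2MKe^{-\ell}+\frac{2M\ell}\eta . \tag{8}$$
The constant $C$ depends only on $p$, and condition (1) is not needed.

*Proof.*

*1) A binomial description.* As in [1], give every particle a finite delay, here with density $f/p$, and then keep it independently with probability $p$. Let $X_{ij}$ count the particles of transmitter $i$ whose delayed times fall in interval $j$, kept or not. Put $S_j=\sum_iX_{ij}$. Given the bits and all $X_{ij}$, the observed counts are independent with laws $\mathsf B_{S_j}$. Thus $S=(S_j)$ meets the first condition of Lemma 1, and $\sum_j\mathbb ES_j\le nB$.

*2) The coupling.* Fix $i$. Write $X=(X_{ij})_j$ and $V=S-X$. These vectors are independent. Let $\mu$ be the law of $X$, and construct $Z=Z_i$ in three steps.

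- Given $(V,X)$, draw independent $\tilde Z_j\sim\mathsf P_{V_j,X_j}$.
- Draw $X'$ from the conditional law of $X$ given $(V,\tilde Z)$, using fresh randomness.
- Where $X'_j<x_0$, set $Z_j=\tilde Z_j$. Where $X'_j\ge x_0$, draw $Z_j\sim\mathsf B_{V_j}$ afresh.

By Bayes' rule, $(W_{-i},V,X',\tilde Z)$ has the same law as $(W_{-i},V,X,\tilde Z)$. So, given $(W_{-i},V,X')$, the $\tilde Z_j$ are independent with laws $\mathsf P_{V_j,X'_j}$. These laws equal $\mathsf B_{V_j}$ wherever $X'_j<x_0$, and the remaining coordinates are resampled. Therefore
$$\Pr\{X'=x',Z=z\mid W_{-i},V\}=\mu(x')\prod_j\mathsf B_{V_j}(z_j). \tag{9}$$
The second condition of Lemma 1 thus holds exactly, for any dependence among the coordinates of a codeword.

*3) The information revealed.* We have $I(W_i;Z\mid S)\le I(V,X;X',Z\mid S)$. Apply (2) with the reference law $\mu(x')\prod_jQ_j(z_j)$, where $Q_j=\mathsf Q_{S_j}$ if $x'_j<x_0$ and $Q_j=\mathsf L_{S_j}$ otherwise. Inserting (9) into the likelihood ratio gives
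$$I(W_i;Z\mid S)\le I(X;X',Z\mid V)+\sum_j\mathbb E\ln\frac{\mathsf B_{V_j}(Z_j)}{Q_j(Z_j)}. \tag{10}$$
The pair $(X',Z)$ is generated from $(V,\tilde Z)$. Hence the first term is at most
$$I(X;\tilde Z\mid V)\le\sum_j\mathbb E\,D(\mathsf P_{V_j,X_j}\|\mathsf B_{V_j}).$$

Consider the $j$th term of the sum in (10). On $\{X'_j<x_0\}$ we have $Z_j=\tilde Z_j$. We bound the logarithm by its positive part and then drop the event. On $\{X'_j\ge x_0\}$, the conditional mean given $(V,X,X')$ is $D(\mathsf B_{V_j}\|\mathsf L_{S_j})$. Moreover, $\Pr\{X'_j\ge x_0\}\le\mathbb EX_j/x_0$. The first claim of Lemma 2 now yields
$$I(W_i;Z_i\mid S)\le\sum_j\mathbb E\Big[\psi(S_j-X_{ij},X_{ij})+C\frac{X_{ij}}{x_0}+C\frac{X_{ij}}{\sqrt{S_j}}\Big].$$

*4) Summing over transmitters.* Since $\sum_iX_{ij}=S_j$, inequality (5) bounds the total contribution of interval $j$ by the expectation of
$$2Ke^{-\ell}+(1+C\eta)\sqrt{\gamma\ell S_j/8}+C\big(\sqrt{S_j}+x_0+S_j/x_0\big)+\ell/\eta .$$
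Take $x_0=\sqrt{B/M}$ and apply Jensen's inequality over the $nM$ intervals. By (3), $I(W;S)\le H(S)\le nM(\sqrt{B/M}+1)$. Substituting in (4) and dividing by $n$ proves (8). ∎

## IV. Duration Limits with All Arrival Times

Theorem 1 gives no bound when $M=\infty$. In that case a code could place information in the fine timing of rare, large pulses. We now bound this information.

Divide $[0,nT]$ into at most $n\Gamma$ release windows of width at most $\tau_0$. In this section the receiver also sees arrivals after the deadline. We use two facts repeatedly. The divergence between superpositions of independent records is at most the sum of the divergences of their parts. Also, $Q\ge wQ'$ implies $D(P\|Q)\le D(P\|Q')+\ln(1/w)$.

### A. Comparing distributions of arrival records

**Lemma 3 (One particle).** Let $\sigma\le\tau$ lie in one window, and let $k$ background particles be released in that window no later than $\sigma$. Let $P_\tau$ be the law of the record of the background plus one particle released at $\tau$. Let $P_\infty$ be the law for the background alone. Then
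$$D(P_\tau\|P_\sigma)\le\frac{C(\tau-\sigma)}{\tau_0(k+1)},\qquad D(P_\infty\|P_\sigma)\le\frac C{k+1}. \tag{11}$$
If $Q$ is the law for the background plus a Poisson number of particles released at $\sigma$, with mean $\delta\in(0,1]$, then
$$D(P_\tau\|Q)\le\delta+\frac C{k+1}+e^{-ck}\ln\frac1\delta. \tag{12}$$

*Proof.* By (1), each background particle can be generated as a *clone* with law $R_\sigma$ with probability $\alpha$, and from a residual law otherwise [1], [16]. Reveal which particles are clones, together with the records of the others. The number of clones is $L\sim\operatorname{Bin}(k,\alpha)$, and $\mathbb E(L+1)^{-1}\le1/(\alpha(k+1))$.

List the remaining $L+1$ arrival times, including infinite ones, in random order. The likelihood ratio is the average of $\rho=dR_\tau/dR_\sigma\le1/\alpha$ over this list. The divergence is at most the variance of this average under $P_\sigma$, which is
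$$\frac{\int(\rho-1)^2\,dR_\sigma}{L+1}\le\frac{\|R_\tau-R_\sigma\|_1}{\alpha(L+1)}.$$
The same computation applies with a point mass at $\infty$ in place of $R_\tau$, because $\alpha\le1-p$. This proves (11).

For (12), use clones of $R_\tau$, and decompose the Poisson particles in the same way. Under $P_\tau$, the number of arrivals from particles with law $R_\tau$ has law $\mathsf B_{L+1}$. Under $Q$, the probability that this number is $y$ and that there are no residual Poisson particles is at least
$$e^{-\delta}\big[\mathsf B_L(y)+\alpha p\delta\,\mathsf B_L(y-1)\big].$$
Given the number, the arrival times have the same law in both cases.

The factor $e^{-\delta}$ contributes $\delta$ to the divergence. The value $y=L+1$ contributes at most $p^{L+1}\ln(1/(\alpha\delta))$. For $y\le L$, put $j=L+1-y$ and $a=(L+1)(1-p)$. Then
$$\ln\frac{\mathsf B_{L+1}(y)}{\mathsf B_L(y)}=\ln\frac aj\le\frac{a+2}{j+1}-1 .$$
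The right side is nonnegative at $j=0$, and its mean under $j\sim\operatorname{Bin}(L+1,1-p)$ is at most $2/a$. Averaging over $L$, with $\mathbb Ep^L=(1-\alpha(1-p))^k$, gives (12). ∎

**Lemma 4 (A reference law for all release patterns).** Let $\nu\ge1$ be an integer and let $\ell\ge1$. Suppose $\lfloor\nu/2\rfloor$ background particles are released in a window no later than a time $u$ in that window. There is a law $Q$, depending only on these data, with the following property. If any $x\ge0$ further particles are released in the window at or after $u$, the law $P$ of the combined record satisfies
$$D(P\|Q)\le3e^{-\ell}+Cx\Big[\sqrt{\frac{\ell}{\nu+x}}+\frac{\ell^{3/2}}{\nu+x}\Big]. \tag{13}$$

*Proof.* Put $\delta=e^{-\ell}$. Let $Q_0$ add to the background a Poisson number of releases at $u$, with mean $\delta$. For $J\ge1$, a *$J$-pattern* adds $J$ pulses of $A_J=\lceil\sqrt\nu\rceil+J$ particles each. Their times lie in the grid $\{u+j\tau_0/J:0\le j<J\}$, with repetitions allowed. There are at most $4^J$ such patterns. Let $Q_J$ be their uniform mixture, and set
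$$Q=(1-\delta)Q_0+\delta\sum_{J\ge1}2^{-J}Q_J .$$
If $x=0$, then $Q\ge(1-\delta)e^{-\delta}P$, and (13) follows.

*Small releases.* Suppose that $x\ge1$, $x^2\le\nu\ell$ and $x\sqrt\ell\le\nu$. Assign to each of the $x$ particles its own $k=\lfloor\nu/(2x)\rfloor$ background particles and an independent Poisson part of mean $\delta/x$. The assumptions give $\ell\le(\nu/x)^2$ and $x\le(\nu/x)^3$, so $e^{-ck}\ln(x/\delta)\le Cx/\nu$. Summing (12) gives $D(P\|Q_0)\le\delta+Cx^2/\nu$. Since $x\le\nu$ and $x/\nu\le\sqrt{\ell/\nu}$, this proves (13).

*Other releases.* Let $J$ be the least integer with $JA_J\ge x$, and write $A=A_J$. Minimality gives
$$J\le1+\min\{x/\sqrt\nu,\sqrt x\},\qquad JA-x<2A .$$
Sort the releases by time, append $JA-x$ absent particles, and cut the list into $J$ blocks of size $A$. Give each block the last grid time not exceeding its first release time, or $u$ if it has no release. This defines a $J$-pattern.

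The time ranges of the blocks do not overlap, and rounding adds at most $\tau_0/J$ per particle. The real particles are therefore displaced by at most $2A\tau_0$ in total. Assign $\lfloor\nu/(2JA)\rfloor$ background particles to each position in the list. By (11), the divergence of $P$ from this pattern is at most
$$CA\min\{1,JA/\nu\}\le CJ .$$
For the last step, note that $A\le3\sqrt\nu$ if $J\le\sqrt\nu$, and $A\le2J$ otherwise. The pattern has weight at least $\delta8^{-J}$ in $Q$, so
$$D(P\|Q)\le\ell+CJ\le C\ell+Cx/\sqrt{\nu+x}.$$
Since $x^2>\nu\ell$ or $x\sqrt\ell>\nu$, the product of $x$ and the bracket in (13) is at least $\ell/2$. This completes the proof. ∎

### B. Release-order analysis and the duration bound

**Theorem 2 (Duration bound).** Assume (1) and let $\ell\ge1$. For either receiver, every code with cost $B$ per count and $\bar P_{\rm e}\le\epsilon\le1/4$ satisfies
$$K\iota(\epsilon)\le C\Big(\sqrt{\ell\,\Gamma B}+\Gamma\ell^{7/4}+\Gamma Ke^{-\ell}\Big). \tag{14}$$

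*Proof.* Reveal the bits and releases of all transmitters except $i$. By Fano's inequality, the record then carries at least $n\iota(\epsilon)$ nats about $W_i$. We bound this information by (2), using a reference law that superposes independent records, one for each window. The reference may depend on the other transmitters' releases, but not on those of transmitter $i$.

Fix a window and all releases in it. Let $s$ be their total number, and let $s'-1$ be the number from transmitters other than $i$. For each power of two $\nu\le s'$, define *class $\nu$* as the set of times in the window by which between $\nu-1$ and $2\nu-2$ of those other particles have been released.

The background of class $\nu\ge2$ consists of the other particles with ranks $\nu/2,\dots,\nu-1$ in their release order. Class $1$ has no background. These backgrounds are disjoint, and each is released no later than its class begins. Put $\ell_\nu=\ell+\ln(s'/\nu)$, so that $\sum_\nu e^{-\ell_\nu}\le2e^{-\ell}$.

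Let $Q^{(0)}$ superpose the laws of Lemma 4 with parameters $(\nu,\ell_\nu)$ over all classes. For each class $\nu_*$, define $Q^{(\nu_*)}$ likewise, except that the classes $\nu\le\nu_*$ are merged and treated by Lemma 4 with parameters $(1,\ell)$. In each law, unused particles of the other transmitters are included with their true distributions. The reference for the window gives weight $e^{-\ell_{\nu_*}}/2$ to each $Q^{(\nu_*)}$. The remaining weight, which is at least $1-e^{-\ell}$, goes to $Q^{(0)}$.

Call $\nu$ *heavy* if transmitter $i$ releases more than $\nu$ particles in the classes up to and including $\nu$. Compare the true law with $Q^{(\nu_*)}$ for the largest heavy $\nu_*$, or with $Q^{(0)}$ if none is heavy.

Now rank all $s$ particles by release time. A particle of transmitter $i$ in an unmerged class $\nu$ has rank $j\le3\nu$. If there is a merged class, it holds $x>\nu_*$ of this transmitter's particles, and each has rank $j\le3x$. Put $\bar\ell=\ell+\ln(s+1)$. By (13), the divergence for this window is at most
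$$11e^{-\ell}+C\sum_{j}\Big[\sqrt{\frac{\ell+\ln(3(s+1)/j)}{j}}+\frac{\bar\ell^{\,3/2}}j\Big],$$
where $j$ runs over the ranks of transmitter $i$'s particles. The cost $\ell_{\nu_*}+\ln2$ of selecting $Q^{(\nu_*)}$ is absorbed by the last term, because $\sum1/j\ge1/3$ over the merged class.

Each rank belongs to exactly one transmitter. The sum over $i$ is therefore at most
$$11Ke^{-\ell}+C\sqrt{\ell s}+C\bar\ell^{\,3/2}\ln(s+1).$$
The last term is at most $C\ell^{7/4}$ if $\ln(s+1)\le\ell^{1/4}$. Otherwise it is at most $C\ln^7(s+1)\le C\sqrt s$. Take expectations, sum over the at most $n\Gamma$ windows, and apply Jensen's inequality to obtain (14). ∎

## V. Tradeoffs among Particle Cost, Duration, and Counting Intervals

### A. A lower bound from nonarrival

The nonarrival bound of [1] uses the event that all particles of some transmitter are lost. For a long code, this event can be exponentially unlikely. Lemma 1 lets us use it nevertheless, at a price equal to the logarithm of its inverse probability.

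**Theorem 3 (Nonarrival bound).** Assume (1) and let $p<q\le1$. For either receiver, every code with cost $B>0$ per count and $\bar P_{\rm e}\le\epsilon\le1/4$ satisfies
$$K\iota(\epsilon)\le qB\Big[\ln\Big(1+\frac{\min\{M,\Gamma\}}{qB}\Big)+1+\ln\frac q{\alpha(q-p)}\Big]. \tag{15}$$

*Proof.* Give each particle a delay with density $f/p$. *Admit* it with probability $q$, and *keep* an admitted particle with probability $p/q$. Let $S$ be the observation formed by all admitted particles. Let $Z_i$ be the observation formed by the kept particles of the transmitters other than $i$. Both conditions of Lemma 1 hold.

Suppose transmitter $i$ owns $x$ of the particles in $S$. Given $S$ and the ownership, $Z_i$ is distributed as a thinning of $S$ conditioned on deleting those $x$ particles. Its density relative to the unconditioned thinning is at most $(1-p/q)^{-x}$. By (2),
$$\sum_iI(W_i;Z_i\mid S)\le nqB\ln\frac q{q-p}.$$

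If $M<\infty$, (3) gives $I(W;S)\le nqB[1+\ln(1+M/(qB))]$.

For either receiver, we may instead reveal the admitted arrival times grouped by release window. The group sizes have entropy at most $nqB[1+\ln(1+\Gamma/(qB))]$. Given these sizes, take as reference the law in which every particle is released at the start of its window. By (1), the likelihood ratio is at most $1/\alpha$ per admitted particle. The times thus add at most $nqB\ln(1/\alpha)$. Substitution in (4) proves (15). ∎

### B. Pulse-position counting with delayed arrivals

Both schemes below use slots of width $\Delta$, where $F(\Delta)\ge3p/4$ and $G_\Delta:=T/\Delta\le M$. They use fewer than $nG_\Delta-1$ slots and need only the slot counts $Y_j$. They are therefore available to both receivers. Put
$$h_t=F((t+1)\Delta)-F(t\Delta),\qquad \zeta=2h_0-p\ge\frac p2,\qquad \kappa=\frac p{\zeta^2}-1 .$$
Then $1/\gamma\le\kappa\le4/p$, and $\kappa\to1/\gamma$ as $\Delta\to\infty$.

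**Lemma 5 (Pulse-position counting).** Let $\eta>0$ be sufficiently small in terms of $p$. For every integer $b\ge1$ with $2^{b+1}\le G_\Delta$,
$$B^\star\le\Big(1+C\eta+\frac{C_\eta}b\Big)\frac{8\kappa(\ln2)K^2}{G_\Delta b}+C_\eta Kb , \tag{16}$$
where $C_\eta$ depends only on $p$ and $\eta$.

*Proof.*

*1) Modulation.* Split the transmitters as evenly as possible into
$$g=\lfloor(1-2\eta)G_\Delta b2^{-b}\rfloor\ge b$$
groups. A frame contains $2^b$ slots for each group. To send $b$ bits, a transmitter releases $A$ particles at the start of the slot of its group that is indexed by those bits. Let $N_j$ be the number of transmitters that choose slot $j$. A group's loads $N_j$ in one frame determine all $b$ of its bit sums.

For a parameter $\Lambda\ge1$ chosen below, set
$$\lambda=\frac K{g2^b}+\frac\Lambda\eta,\qquad A=\lceil8\kappa\lambda\Lambda\rceil .$$
For equiprobable inputs, each $N_j$ is binomial with mean at most $\lambda$.

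*2) Removing delayed arrivals.* By a Neumann series, $(h_t)$ has a causal convolution inverse $(\xi_t)$ with $\sum_t|\xi_t|\le1/\zeta$. The receiver estimates $N_j$ by rounding
$$\frac1A\sum_t\xi_tY_{j-t}=N_j+z_j .$$
Given the loads, $Az_j$ is a sum of independent centered terms, one per particle, each bounded by $4/p$. Its variance is $A\sum_tw_tN_{j-t}$, where
$$w_t=\sum_{a=0}^t\xi_a^2h_{t-a}-\mathbf 1\{t=0\}\ge0,\qquad \sum_tw_t\le\kappa .$$
Put $u=\frac12A\kappa\theta^2e^{4|\theta|/p}$. The inequality $e^y\le1+y+\frac12y^2e^{|y|}$, followed by convexity, gives
$$\mathbb Ee^{\theta Az_j}\le\mathbb E\exp\Big(u\sum_t\frac{w_t}\kappa N_{j-t}\Big)\le\exp\big(\lambda(e^u-1)\big).$$
Take $|\theta|=1/(2\kappa\lambda)\le C\eta$. Then $|\theta|A\ge4\Lambda$ and $u\le(1+C\eta)\Lambda/\lambda\le2\eta$. Hence
$$\Pr\{|z_j|\ge z\}\le2\exp\big(-4\Lambda z+(1+C\eta)\Lambda\big). \tag{17}$$

The error after rounding is at most $\varphi(z_j)$, where $\varphi(z)=\frac2\eta\big[|z|-\frac{1-\eta}2\big]_+$. Integrating (17) gives $\mathbb E\varphi(z_j)\le\eta^{-1}e^{-(1-C\eta)\Lambda}$.

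Fix $\eta'\in(0,1/4]$ with $5\eta'\ln(2/\eta')\le(\eta/2)\ln2$, and put $\omega=\eta'2^{-b}$. We can ensure $\mathbb E\varphi(z_j)\le\omega$ by taking
$$\Lambda=(1+C\eta)\,b\ln2+C_\eta .$$

*3) Correcting the remaining errors.* Transmit in consecutive stages. Stage $0$ carries the data, padded with random bits to a length $n_0$ divisible by $b$. Put $n_{r+1}=b\lceil\eta n_r/b\rceil$. If transmitter $i$ sent bits $x_t$ in stage $r$, then in stage $r+1$ it sends the binary digits of
$$d_i+\sum_ta_tx_t\pmod{2^{n_{r+1}}}.$$
The $a_t$ and $d_i$ are independent, uniform, fresh at each stage, and known to the receiver. The $a_t$ are common to all transmitters. Because of the $d_i$, the inputs of all stages are jointly independent and equiprobable.

The last stage is the first one with $n_r\le n^{3/4}$. There are $O(\ln n)$ stages, with total length at most $n/(1-\eta)+o(n)$. In the last stage, use pulses of $\lceil n^{1/8}\rceil$ particles, at a total cost of $o(n)$. With the same filter, Bernstein's inequality [17] and a union bound show that all its loads are recovered with probability tending to one.

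Consider one group in an earlier stage $r$. It occupies $J=2^bn_r/b$ slots. The sum $\Phi=\sum_j\varphi(z_j)$ over these slots has mean at most $\omega J$. It is a function of $O(n)$ independent blocks, each consisting of one transmitter's symbol in one frame and the $A$ associated delays. Changing one block changes $(z_j)$ by at most $2(1+1/\zeta)$ in $\ell_1$ norm. Since $\varphi$ is Lipschitz, the Efron–Stein inequality [17] gives $\operatorname{Var}\Phi=O(n)$. Thus $\Phi\le2\omega J$ except with probability $O(n^{-1/2})$.

The receiver lists all integer load vectors within $\ell_1$ distance $2\omega J$ of its estimate. Weighting a vector at distance $d$ by $\omega^d$ shows that their number is at most
$$\omega^{-2\omega J}\Big(\frac{1+\omega}{1-\omega}\Big)^J\le e^{5\omega J\ln(1/\omega)}\le2^{\eta n_r/2}.$$
Each gives a candidate for the group's vector of bit sums. Candidates with an entry outside $\{0,\dots,K\}$ are discarded. Because the filter is causal, this list is independent of the multipliers $a_t$ used to form stage $r+1$.

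Decode the stages in reverse order. The group's bit sums in stage $r+1$ determine the inner product of $(a_t)$ with its bit sums in stage $r$, modulo $2^{n_{r+1}}$. A wrong candidate has the same inner product with probability at most $K2^{-n_{r+1}}$. So some wrong candidate survives with probability at most $K2^{-\eta n_r/2}$. Summing over groups and stages gives $P_{\rm e}\to0$. Some fixed choice of the padding, the $a_t$ and the $d_i$ performs at least as well as the average.

*4) Resources.* The number of slots per count is at most $g2^b/(b(1-\eta))+o(1)$, and $g2^b/(b(1-\eta))<G_\Delta$. The cost per count is at most $KA/(b(1-\eta))+o(1)$. Since $g\ge b$, we have $g2^b\ge(1-2\eta)G_\Delta b^2/(b+1)$. Substituting $A$, $\lambda$ and $\Lambda$ gives (16). ∎

### C. Single-particle signalling

**Lemma 6 (Separate decoding).** Let $b$ be an integer with $K2^b\le G_\Delta$ and $(3h_0-2p)b>2$. Then
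$$B^\star\le\frac K{(3h_0-2p)b-1}, \tag{18}$$
and the scheme recovers every individual bit.

*Proof.* Take $d$ slightly larger than $d_0=(1-h_0)+2(p-h_0)$. The Gilbert–Varshamov argument gives a code of length $m$ over an alphabet of size $2^b$, with minimum distance greater than $dm$ and at least $2^{m((1-d)b-1)}$ words. Choose $m=\lceil n/((1-d)b-1)\rceil$.

The transmitters take turns, each using $m$ frames of $2^b$ slots. In each frame, one particle is released at the start of the slot indexed by the code symbol. The $Km2^b$ slots fit because $(1-d)b-1>1$. The receiver reads a symbol if exactly one slot of the frame has arrivals, and otherwise declares an erasure.

Call a particle *late* if its delay is finite and exceeds $\Delta$. A frame with no late arrival is read correctly if its own particle arrives within $\Delta$, and is erased otherwise. A transmitter's own particles miss their slots independently with probability $1-h_0$, and are late with probability $p-h_0$. The expected number of particles from earlier transmitters that arrive during its turn is at most
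$$\sum_{t=0}^{Km-1}\big[p-F(t2^b\Delta)\big]=o(m).$$
Each late particle affects only one frame. With probability tending to one, the number of erasures plus twice the number of errors is therefore at most $d_0m+o(m)$, and decoding succeeds. The total cost is $Km$. Letting $d\downarrow d_0$ gives (18). ∎

### D. Resource scaling and leading constants

**Theorem 4 (Order of the cost per count).** Assume (1). There are constants $c,C,K_0$, depending only on the channel parameters, such that the following bounds hold for all $K\ge K_0$, all $T$, and all $M\le\infty$:
$$c\,\frac{K^2}{G\ln G}\le B^\star\le C\,\frac{K^2}{G\ln G},\qquad 4\le G\le\frac K{\ln^2K}, \tag{19}$$
$$cK\le B^\star\le CK\sqrt{K/G},\qquad \frac K{\ln^2K}<G<K, \tag{20}$$
$$\frac{cK}{\ln(2+G/K)}\le B^\star\le\frac{CK}{\ln(2+G/K)},\qquad G\ge K. \tag{21}$$

*Proof.* The bounds (8), (14) and (15) do not involve $n$. They therefore hold for $B^\star$ with $\iota=\ln2$.

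Consider the range in (19). If $G=M$, use (8) with $\eta$ fixed and $\ell=\ln(20M)$. Its last two terms total $K/10+O(K/\ln K)$. If $G=T/\Delta_0$, then $\Gamma=\Theta(G)$, and we use (14) with $\ell=\ln(C'\Gamma)$ for a large constant $C'$. Its last two terms contribute at most $K/10+O(K/\ln^{1/4}K)$. In both cases $\sqrt{B^\star G\ln G}\ge cK$.

Next, put $y=qB^\star/K$. Since $\min\{M,\Gamma\}\le CG$, inequality (15) gives
$$\ln2\le y\big[\ln(1+CG/K)+\ln(1+1/y)+C_q\big], \tag{22}$$
where $C_q$ also depends on $q$. Take $q=1$. Because $y\ln(1+1/y)\to0$ as $y\to0$, we obtain $y\ge c/\ln(2+G/K)$. This proves the lower bounds in (20) and (21).

For the upper bounds take $\Delta=T/G\ge\Delta_0$. With $\eta$ fixed, (16) reads $B^\star\le C(K^2/(Gb)+Kb)$. The choice $b=\lfloor\log_2G\rfloor-1$ gives (19). The choice $b=\lceil\sqrt{K/G}\rceil$, which is admissible for large $K$, gives (20). The choice $b=1$ gives (21) when $G/K$ is bounded. When $G/K$ exceeds a large constant, use (18) with $b=\lfloor\log_2(G/K)\rfloor$ and $3h_0-2p\ge p/4$. ∎

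**Theorem 5 (Leading constants).** Fix an arrival law satisfying (1), and let $(K,T,M)$ vary along a sequence.

(a) If $M$ is finite, $M\to\infty$, $T/M\to\infty$ and $M\ln^2M=o(K)$, then
$$B^\star=(1+o(1))\;8(\ln2)^2\,\frac{1-p}p\,\frac{K^2}{M\ln M}. \tag{23}$$

(b) If $G/K\to\infty$, with $M$ finite or infinite, then
$$B^\star=(1+o(1))\,\frac K{p\log_2(G/K)}. \tag{24}$$

*Proof.* (a) In (8), fix $\eta$ and take $\ell=\ln M+\ln\ln M$. The last two terms are $o(K)$, so
$$K\ln2\le(1+C\eta+o(1))\sqrt{\gamma B^\star M\ln M/8}.$$
Letting $\eta\downarrow0$ gives the lower bound.

In (16), take $\Delta=T/M$ and $b=\lfloor\log_2M\rfloor-1$. Then $G_\Delta=M$, $\kappa\to1/\gamma$ and $Kb=o(K^2/(Mb))$. Letting $\eta\downarrow0$ gives the matching upper bound.

(b) Fix $q>p$ in (22). Either $y\ln(G/K)\ge1$, or $y$ is so small that $y[\ln(1+1/y)+C_q]=o(1)$. In both cases $y\ln(G/K)\ge\ln2-o(1)$. Let $q\downarrow p$.

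For the upper bound, fix $\Delta_1\ge\Delta_0$ and take $\Delta=\max\{\Delta_1,T/M\}$, so that $G_\Delta=\Theta(G)$. Apply (18) with $b=\lfloor\log_2(G_\Delta/K)\rfloor$. Finally, $3h_0-2p\ge3F(\Delta_1)-2p$, which tends to $p$ as $\Delta_1\to\infty$. ∎

## VI. Diffusion Example and Discussion

Table I compares one isolated count with the cost per coded count when the resources grow polynomially. Coding leaves the polynomial exponents of [1] unchanged. It saves a factor of order at least $\ln K$ for every $d>0$, and only a bounded factor for $d=0$.

**Table I.** Particle cost for $G=\Theta(K^d)$ and $G\ge4$, for either receiver.

| Regime | One count, fixed error [1] | Per count, Theorem 4 |
|---|---|---|
| $d=0$ | $\Theta(K^2)$ | $\Theta(K^2)$ |
| $0<d<1$ | $\Omega(K^{2-d})$, $O(K^{2-d}\ln K)$ | $\Theta(K^{2-d}/\ln K)$ |
| $d=1$ | $\Theta(K\ln K)$ | $\Theta(K)$ |
| $d>1$ | $\Theta(K\ln K)$ | $\Theta(K/\ln K)$ |

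For a sphere of radius $r_{\rm r}$ and transmitters at distance $r_0$ from its center, $p=r_{\rm r}/r_0$ [3]. In the geometry used in [1], $p=1/2$. The leading terms in (23) and (24) are then about $3.84K^2/(M\ln M)$ and $2K/\log_2(G/K)$. Neither constant depends on the diffusion coefficient. The error terms decay only logarithmically, so these formulas need not be accurate for small networks. The savings also require each transmitter to store a block of observations before sending.

The factor $8$ in (23) has the same source in the scheme and in the converse. The scheme errs when noise moves a count by half a pulse, and the converse shifts the noise by half a pulse. Comparing $\mathsf B_v$ directly with $\mathsf B_{v+x}$ would replace $\gamma r^2/8$ by about $\gamma r^2/2$ in Lemma 2. That is the calculation behind the low-power capacity of the single-user intensity channel [13], [14], and it would give only one quarter of the constant in (23).

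## VII. Conclusion

For independent equiprobable bits, no feedback, and arrival laws satisfying (1), we determined the order of the particle cost per count for large $K$ and all $G\ge4$ outside the range $K/\ln^2K<G<K$. We also determined its leading constant in the two regimes of Theorem 5. The quadratic cost at a fixed duration per count survives arbitrary coding, even when all arrival times are observed.

The order in the excluded range remains open when $G=o(K)$. So does the leading constant when $G=o(K)$ and duration is the scarce resource, where the shape of the delay density may matter.
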